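# The Anonymity Threshold of Database Matching Under Noisy Column Repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matching capacity of an anonymized and obfuscated database is the growth rate up to which an attacker can re-identify almost all users. A publisher needs a different guarantee, namely that no user can be re-identified. This paper determines the growth rate at which that guarantee begins, for databases with i.i.d. finite-alphabet entries and known distributions under noisy column repetitions. The threshold has a single-letter expression in Rényi divergences. It exceeds the capacity unless the information density is determined by the repetition pattern. Below it, an attacker whose seeds grow faster than the logarithm of the column size reliably re-identifies exponentially many users, and the exact exponent is found. Above it, every user is protected for any number of seeds, and the exact exponent of the largest individual risk is found. The converse rests on a non-asymptotic theorem for $m$ i.i.d. users with a general row distribution. Suppose that the maximal correlation of matching rows, given their common part, is bounded away from one, and that their likelihood ratio $L$ comes within a polylogarithmic factor of $m$ sufficiently rarely. Then the posterior probability that two rows match, given both entire databases, is $(1+o(1))L/(m+L)$, simultaneously for all pairs of rows.

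## I. Introduction

Linkage attacks on published data do their damage by naming individuals [1]. An attacker who identifies a hundred people with confidence has succeeded, even if millions of other records remain unmatched. For this reason, criteria such as $k$-anonymity [2] make a promise to every user. It is natural to ask when removing names and adding noise keeps such a promise.

The information-theoretic literature has concentrated on when all or most users can be matched. In [3], Cullina *et al.* found the threshold for recovering the entire correspondence between two databases. In [4], Shirani *et al.* allowed a vanishing fraction of errors and showed that the largest admissible growth rate of the database is a mutual information. Gaussian databases were treated under several recovery criteria in [5], [6]. In [7], Bakirtas and Erkip added the column deletions and replications that arise in sampled time series. They showed that, given some correctly matched rows called seeds, the matching capacity is $C=I(X;Y^S,S)$. In [8], they extended the result to Markov databases and reduced the seed size.

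The converses in [4], [7], [8] say that above capacity a positive fraction of users is mismatched. This leaves open whether many others can be named with near certainty. Bounds on average accuracy cannot settle the question, since even a random guess matches one user on average. Nor is it enough to examine users separately, because each row has exactly one partner and an attacker can reason by elimination. In [9], Carey *et al.* showed that this can strictly increase accuracy. In record linkage, the same issue separates the pairwise rule of Fellegi and Sunter [10] from Bayesian inference over matchings [11]. A guarantee for every user therefore requires control of every marginal of a posterior on permutations.

Related approximations are known for permanents of matrices with moderate entries [12], for a kernel that stays fixed as the sample grows [13], and for planted matchings in one dimension [14]. In database matching, by contrast, the kernel changes with the database size, its values are exponentially spread, and the most atypical users decide the answer. The closest method is that of Granet and Joos [15]. They combined rapidly mixing walks with switchings along alternating cycles, a device also used in [16], to estimate edge probabilities of random perfect matchings in dense regular expanders. We use the same two ingredients. Our mixing condition is a bound on maximal correlation, a quantity that also governs the detection of dependence between unmatched databases [17].

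In this paper we find the anonymity threshold $R^*$ of the model in [7], the exponent of the number of users who can be re-identified below it, and the exponent of the largest individual risk above it. The protection above $R^*$ persists when the attacker learns the identities of exponentially many users of its choice, up to an explicit exponent. The attack attaining these limits is the pairwise rule of [10], so the main contribution is the converse. It shows that for i.i.d. users with a maximal correlation gap, elimination cannot appreciably raise the posterior of any pair of rows, apart from an explicitly bounded set of exceptional rows. An example shows that the gap condition cannot be dropped.

Section II formulates the problem. Section III states and proves the results, and Section IV concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$ and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The indicator of an event is $\mathbf 1\{\cdot\}$. The base of $\log$ is 2, and $\ln$ is the natural logarithm.

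## II. Problem Formulation

The database model is that of [7].

**Definition 1. (Databases and Seeds)** The $m\times n$ matrix $\mathbf D^{(1)}$ has i.i.d. entries with distribution $p_X$ on a finite alphabet. The repetition pattern $S^n$ has i.i.d. entries with distribution $p_S$ on $\{0,\dots,s_{\max}\}$. The labeling $\Theta$ is a uniform permutation of $[m]$. These three are independent. Row $\Theta(i)$ of $\mathbf D^{(2)}$ is obtained from row $i$ of $\mathbf D^{(1)}$ by replacing its $j$th entry with $S_j$ independent outputs of a finite-alphabet channel $p_{Y|X}$, for each $j$. The *seeds* are $B$ further pairs of matching rows, generated independently with the same pattern, whose correspondence is known.

The distributions are fixed and known, and $\frac1n\log m\to R>0$, the *growth rate*. We assume $C=I(X;Y^S,S)>0$. The rows of the two databases are denoted by $\mathbf X_i$ and $\mathbf Y_j$.

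**Definition 2. (Likelihood Ratio)** For an entry repeated $s$ times, let
$$\ell_s(x,y^s)=\frac{\prod_{a=1}^s p_{Y|X}(y_a|x)}{\sum_{x'}p_X(x')\prod_{a=1}^s p_{Y|X}(y_a|x')},\qquad \ell_0=1.$$
Given $S^n$, the *likelihood ratio* $L$ of two rows is the product of the $n$ corresponding factors $\ell_{S_j}$. We write $L_{ij}=L(\mathbf X_i,\mathbf Y_j)$ and $L_i=L_{i,\Theta(i)}$.

**Definition 3. (Re-Identification Scheme)** A *scheme with list size* $N_n\ge1$ observes the databases and the seeds and outputs $N_n$ distinct pairs $(i,j)$. Its *precision* is the expected fraction of listed pairs with $\Theta(i)=j$.

The attacker chooses whom to list. With $N_n=1$, it only needs to name one user.

**Definition 4. (Posterior and Risk)** Let
$$\pi_{ij}=\Pr\big(\Theta(i)=j\mid \mathbf D^{(1)},\mathbf D^{(2)},S^n\big),\qquad \hat\pi_{ij}=\frac{L_{ij}}{m+L_{ij}}.$$
The *risk* of user $i$ is $r_i=\pi_{i,\Theta(i)}$, and the *pairwise risk* is $\hat r_i=\hat\pi_{i,\Theta(i)}$. For $V\subset[m]$ and $i\notin V$, let $r_i(V)$ be the risk of $i$ after the matches of the users in $V$ have been revealed and their rows removed.

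Risk is thus measured against an attacker who is told $S^n$, for whom the seeds carry no further information. The posterior $\pi_{ij}$ is a ratio of permanents involving all rows. Up to replacing $m$ by $m-1$, the number $\hat\pi_{ij}$ is the posterior given only the two rows concerned.

The converse does not use the column structure, so we also introduce a more general model.

**Definition 5. (General Rows and Gap)** Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be probability spaces. Let $L\ge0$ be measurable, with $\int L(x,\cdot)\,d\nu=\int L(\cdot,y)\,d\mu=1$ for all $x,y$. The pairs $(\mathbf X_i,\mathbf Y_{\Theta(i)})$ are i.i.d. with law $P=L\cdot(\mu\otimes\nu)$, independently of the uniform permutation $\Theta$. Definition 4 applies with $S^n$ omitted.

We say that $P$ has *gap* $\gamma\in(0,1]$ if there are finite partitions $\{\mathcal X_c\}$ and $\{\mathcal Y_c\}$ with the following properties. The function $L$ vanishes outside the *classes* $\mathcal X_c\times\mathcal Y_c$, each class has positive probability, and under $P$ conditioned on any class the maximal correlation is at most $1-\gamma$.

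Here the maximal correlation is the supremum of the correlation coefficients between a function of one row and a function of the other. It is zero if either row is constant. The classes represent information that both rows reveal exactly, and often there is only one class.

**Definition 6. (Regular Rows)** The *alternating chain* moves from $x\in\mathcal X$ to a point with law $L(x,y)\nu(dy)$, and from $y\in\mathcal Y$ to a point with law $L(x,y)\mu(dx)$. Given parameters $\tau,k,\eta$, a step between $x$ and $y$ is *heavy* if $L(x,y)>\tau$. Let $q(z)$ be the probability that the chain started at $z$ makes a heavy step among its first $k+1$ steps. A row $z$ is *regular* if $q(z)\le\eta$.

If the chain starts from $\mu$ or $\nu$, the two endpoints of every step have law $P$. By Markov's inequality, a row of either database therefore satisfies
$$\Pr(\text{the row is irregular})\le (k+1)P(L>\tau)/\eta. \tag{1}$$

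## III. Main Result

For the model of Definition 1, let
$$\Lambda(t)=\sum_s p_S(s)\log\mathbb E\big[\ell_s(X,Y^s)^t\big],$$
where $Y^s$ consists of $s$ independent channel outputs for the input $X\sim p_X$. For $t>0$, each logarithm equals $tD_{1+t}(p_{X,Y^s}\|p_Xp_{Y^s})$, where $D_{1+t}$ is the Rényi divergence. Define the *anonymity threshold*
$$R^*=\inf_{t>1}\frac{\Lambda(t)}{t-1} \tag{2}$$
and the exponents
$$E(R)=\inf_{t\ge0}\big[\Lambda(t)-(t-1)R\big],\qquad A(R)=\sup_{t>0}\frac{(t-1)R-\Lambda(t)}{t}.$$
We also write $R_\infty=\lim_{t\to\infty}\Lambda(t)/t$.

**Theorem 1. (Anonymity Threshold)** *Consider the model of Definition 1.*

*(a) Let $R<R^*$ and $\frac1n\log N_n\to\alpha$. Then $E(R)>0$. If $\alpha<E(R)$ and $B/\log n\to\infty$, some scheme has precision tending to 1. If $\alpha>E(R)$, every scheme has precision tending to 0, for any number of seeds.*

*(b) Let $R>R^*$. Then $A(R)>0$ and $-\frac1n\log\max_i r_i\to A(R)$ in probability. Moreover, for every $0\le\alpha<A(R)$,*
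$$-\frac1n\log\ \max_{|V|\le 2^{n\alpha}}\ \max_{i\notin V}r_i(V)\to A(R)\quad\text{in probability}. \tag{3}$$
*Every scheme has precision tending to 0, for any list size and any number of seeds. This remains true if the scheme first queries the matches of $2^{n\alpha}$ adaptively chosen rows and then lists pairs of remaining rows.*

*(c) Let $R>R^*$. There is $\varepsilon>0$ such that, with probability tending to 1,*
$$|\pi_{ij}-\hat\pi_{ij}|\le2^{-\varepsilon n}\hat\pi_{ij}\quad\text{for all } i,j\in[m].$$

**Remark 1. (Comparison with Capacity)** The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(0)=C$. Hence $\Lambda(t)/t$ is nondecreasing and
$$C\le\Lambda(1)\le R^*\le R_\infty.$$
By Jensen's inequality, $C<R^*$ unless $\ell_S(X,Y^S)$ is almost surely a function of $S$, in which case all four numbers coincide. For $R\le C$ we have $E(R)=R$, in agreement with [7].

**Remark 2. (Noise or Deletion)** Take uniform bits, no repetitions and a binary symmetric channel with crossover probability $w$. For $w\le1-2^{-1/2}$ we have $\Lambda(t)\ge\log(1-w)+tR_\infty\ge(t-1)R_\infty$, so $R^*=R_\infty=\log(2-2w)$. At $w=1/4$ this gives $C\approx0.189$ and $R^*\approx0.585$.

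Deleting half of the columns and adding no noise also lets a reader who knows the pattern guess three quarters of the entries. It gives $C=R^*=0.5$. Capacity thus ranks noise as the safer mechanism, whereas deletion protects every user at a smaller database size.

As $w\to1/2$, we have $\Lambda(t)/C\to t(1+t)$ and $R^*/C\to3+2\sqrt2\approx5.83$.

The converse part of Theorem 1 follows from the next result, whose constants do not depend on the row alphabets.

**Theorem 2. (Pairwise Form of the Posterior)** *There is a universal constant $c\in(0,1)$ with the following property. Consider the model of Definition 5 with gap $\gamma$. Let $m\ge8$, $\tau\ge1$ and $0<\eta\le1/20$, and put*
$$k_0=2+\Big\lceil\frac{2\ln m}{\gamma}\Big\rceil,\qquad k=k_0\big(\lceil\ln m\rceil+2\big),\qquad p=\frac{c\,\eta^2m}{k^3\tau}.$$
*Suppose that $p\ge\ln m$.*

*(i) With probability at least $1-m^3e^{-p}$, we have $\pi_{ij}\le e^{9\eta}\hat\pi_{ij}$ for all $i,j$ such that $\mathbf X_i$ and $\mathbf Y_j$ are regular.*

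*(ii) Given the two rows of user $i$, if both are regular, then $r_i\ge e^{-\sqrt\eta}\,\hat r_i$ with conditional probability at least $1-9\sqrt\eta$.*

*(iii) With probability at least $1-m^3e^{-p}-7k\eta^{-2}mP(L>\tau)$,*
$$e^{-9\eta}\hat\pi_{ij}\le\pi_{ij}\le e^{9\eta}\hat\pi_{ij}\quad\text{for all } i,j\in[m].$$

For fixed $\gamma$ and $\eta$, the level $\tau$ can be within a polylogarithmic factor of $m$. The number of users at risk is then determined by the tail of $L$ for a single user.

**Corollary 1. (Number of Users at Risk)** *Consider the model of Definition 5 with gap $\gamma$ and $m\ge 8$. With $c$ and $k$ as in Theorem 2, suppose that $\tau_0=cm/(2000k^3\ln m)\ge1$. Then for $0<\lambda<1$,*
$$\frac m2P\Big(L>\frac{2\lambda m}{1-\lambda}\Big)\le\mathbb E\big|\{i:r_i>\lambda\}\big|\le mP\Big(L>\frac{\lambda m}2\Big)+40(k+1)mP(L>\tau_0)+\frac1m .$$

Between $C$ and $R^*$ we can go beyond exponents. Call the model of Definition 1 *nonsingular* if $\ell_S(X,Y^S)$ is not almost surely a function of $(S,X)$, and is not almost surely a function of $(S,Y^S)$. This holds whenever all entries of $p_{Y|X}$ are positive. Indeed, a positive $\ell_s$ that depends on only one argument equals 1, as is seen by averaging over the other.

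**Theorem 3. (Risk of the Exposed Users)** *Suppose that the model of Definition 1 is nonsingular and $C<R<R_\infty$. For fixed $\lambda,\varepsilon\in(0,1)$,*
$$\frac{\mathbb E\big[\,|\{i:\max(r_i,\hat r_i)>\lambda,\ |r_i-\hat r_i|>\varepsilon\}|\ \big|\ S^n\big]}{\mathbb E\big[\,|\{i:\hat r_i>\lambda\}|\ \big|\ S^n\big]}\to0\quad\text{in probability}.$$

**Remark 3. (The Gap Is Needed)** Let $m=w^3$, and give each user a uniform cell $u\in[w^2]$. An ordinary user has rows $u$ and $(u,f)$, where the flag $f$ equals 1 with probability $w^{-2}$ and 0 otherwise. With probability $1/m$ a user is instead special, with rows $\star$ and $(u,1)$. Then $L\le2w^2$, so every pairwise risk is at most $2m^{-1/3}$.

With probability tending to $1/e$, there is exactly one special user and no other flagged user shares that user's cell. Comparing the cell counts of the two databases reveals the cell, and the special user has risk 1.

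**Remark 4. (Other Models)** Theorem 2 and Corollary 1 also apply in the following settings.

- Gaussian databases with i.i.d. entry pairs of correlation $\rho\in(-1,1)$ have gap $1-|\rho|$.
- Suppose that the entries are i.i.d. and each row has its own hidden repetition pattern, as in [8], with deletion probability $\delta>0$. The output row can be generated from the input row with its deleted entries erased. The gap is therefore at least $1-\sqrt{1-\delta}$.
- Markov rows with positive initial, transition and noise probabilities have gap $\Omega(n^{-2})$. To see this, let $v_j$ be the expected variance of a function $f$ of the row given all entries but the $j$th. Changing the row into an independent copy from left to right gives $\operatorname{Var}f\le O(n)\sum_jv_j$, because splicing changes probabilities by bounded factors. The channel at entry $j$ can be realized so that it ignores its input with probability $\Omega(1)$. Hence $\mathbb E\operatorname{Var}(f\mid\mathbf Y)\ge\Omega(1)\max_jv_j\ge\Omega(n^{-2})\operatorname{Var}f$.

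Section III-A counts the alternating paths along which a match can be undone. Section III-B uses these counts to prove Theorem 2 and Corollary 1. Sections III-C and III-D prove the achievability and converse parts of Theorem 1, and Section III-E proves Theorem 3.

### A. Counting Alternating Paths

In this subsection and the next we work under the hypotheses of Theorem 2. They imply $p\ge2$ and $m\ge2k^3\tau/\eta^2$. In particular,
$$\tau\le m,\qquad m\ge8/\eta,\qquad b:=\lfloor(m-2)/k\rfloor\ge m/(2k).$$
Fix a class and let $1/\theta$ be its probability, so that $\theta\ge1$. The alternating chain never leaves the class. In this subsection, the points $x,y,z,z'$ belong to it.

Let $\bar L=L\,\mathbf 1\{L\le\tau\}$. Let $\kappa_j(z,z')$ be the density, with respect to $\mu$ or $\nu$, of reaching $z'$ from $z$ in $j$ steps none of which is heavy. Thus $\kappa_j$ is the $j$-fold composition of the kernel $\bar L$. It is symmetric in its arguments, is bounded by $\tau$, and has integral at most 1 in each argument.

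**Lemma 1. (Mixing)** *For $j\ge k_0$ we have $\kappa_j\le(1+\eta)\theta$ on the class. If $x$ and $y$ are regular and $l\in\{k-1,k\}$, then $\kappa_{2l+1}(x,y)\ge(1-3\eta)\theta$.*

*Proof.* Put $g=\kappa_1(z,\cdot)$ and $h=\kappa_1(z',\cdot)$. Their integrals are at most 1 and their squared $L^2$ norms are at most $\tau$. We bound $\kappa_j(z,z')$ by allowing the $j-2$ inner steps to be heavy. Within the class, an unrestricted step is a conditional expectation. It fixes constants and contracts centered functions in $L^2$ by the factor $1-\gamma$. Hence
$$\kappa_j(z,z')\le\theta\int g\int h+(1-\gamma)^{j-2}\|g\|_2\|h\|_2\le\theta+m^{-2}\tau\le(1+\eta)\theta .$$

For the second claim, put $g=\kappa_{l+1}(x,\cdot)$, $h=\kappa_l(y,\cdot)$ and $\theta'=(1+\eta)\theta$. Both functions are at most $\theta'$, and regularity gives $\int g,\int h\ge1-\eta$. Integrating $(\theta'-g)(\theta'-h)\ge0$ over the class, which has measure $1/\theta$, gives
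$$\kappa_{2l+1}(x,y)=\int gh\ge2\theta'(1-\eta)-\frac{\theta'^2}{\theta}=\theta'(1-3\eta).\qquad\blacksquare$$

We next show that a finite sample reproduces these densities. Take $k$ disjoint blocks $I_1,\dots,I_k$, each indexing $b$ i.i.d. pairs $(X_i,Y_i)\sim P$. Put $\chi_i=\mathbf 1\{L(X_i,Y_i)\le\tau\}$ and define
$$W_l(x,y)=\frac1{b^l}\sum_{i_1\in I_1,\dots,i_l\in I_l}\bar L(x,Y_{i_1})\,\chi_{i_1}\,\bar L(X_{i_1},Y_{i_2})\,\chi_{i_2}\cdots\chi_{i_l}\,\bar L(X_{i_l},y). \tag{4}$$
This is a weighted count of paths from $x$ to $y$ that alternate between non-matching and matching pairs.

**Lemma 2. (Concentration of Path Counts)** *For $l\in\{k-1,k\}$ and all $x,y$ in the class,*
$$\mathbb E\big(W_l(x,y)-(1+2\eta)\theta\big)_+\le\eta\theta e^{-p}. \tag{5}$$
*If $x$ and $y$ are regular, then also*
$$\Pr\big(W_l(x,y)<(1-4\eta)\theta\big)\le e^{-p}. \tag{6}$$

*Proof.* We use Rosenthal's inequality in the following form, which follows from [18, Theorem 4.1]. There is a universal $c_0$ such that, for independent centered random variables and $p\ge2$,
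$$\Big\|\sum_i\xi_i\Big\|_p\le c_0\sqrt p\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}+c_0\,p\Big(\sum_i\mathbb E|\xi_i|^p\Big)^{1/p}.$$
Suppose that $\xi_1,\dots,\xi_b$ are conditionally i.i.d. copies of $\xi$ given a $\sigma$-field $\mathcal F$, and that for some number $M$,
$$\big\|\mathbb E[\xi^2\mid\mathcal F]\big\|_{p/2}\le\tau M^2,\qquad\|\xi\|_p\le\tau M. \tag{7}$$
Apply the inequality conditionally and then take $L^p$ norms. Since $b^{1/p}\le e$ and $p\tau/b\le2c\eta^2/k^2\le1$, we obtain
$$\Big\|\frac1b\sum_i\xi_i-\mathbb E[\xi\mid\mathcal F]\Big\|_p\le\zeta M,\qquad\zeta=c_1\sqrt{p\tau/b}, \tag{8}$$
with a universal $c_1$. We have $k\zeta\le c_1\sqrt{2c}\,\eta$. We fix $c$ small enough that $k\zeta\le\eta/(10e)$.

Fix $x$, and let $\mathcal F_a$ be generated by the first $a$ blocks. Put $f_0=\bar L(x,\cdot)$ and $f_a=W_a(x,\cdot)$. Then
$$f_a(y)=\frac1b\sum_{i\in I_a}f_{a-1}(Y_i)\,\chi_i\,\bar L(X_i,y).$$
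These functions vanish outside the class. Let $\phi_a=\sup_y\|f_a(y)\|_p$.

*Step 1: total weight.* Put $T_0=1$ and $T_a=b^{-1}\sum_{i\in I_a}f_{a-1}(Y_i)$. Then $f_a\le\tau T_a$ and $\int f_a\,d\nu\le T_a$. For a fresh pair $(X,Y)\sim P$, the variable $\xi=f_{a-1}(Y)$ therefore satisfies
$$\xi\le\tau T_{a-1},\qquad\mathbb E[\xi\mid\mathcal F_{a-1}]\le T_{a-1},\qquad\mathbb E[\xi^2\mid\mathcal F_{a-1}]\le\tau T_{a-1}^2. \tag{9}$$
By (8), $\|T_a\|_p\le(1+\zeta)\|T_{a-1}\|_p$. Hence $\|T_a\|_p\le2$ and $\phi_a\le2\tau$ for all $a\le k$.

*Step 2: martingale increments.* Fix $k_0\le l\le k$ and $y$. We have $\mathbb Ef_l(y)=\kappa_{2l+1}(x,y)$, and for $1\le a\le l$,
$$\mathbb E[f_l(y)\mid\mathcal F_a]=\frac1b\sum_{i\in I_a}f_{a-1}(Y_i)\,\chi_i\,g_a(X_i),\qquad g_a=\kappa_{2(l-a)+1}(\cdot,y).$$
The $a$th increment of this martingale has the form in (8), with $\xi=f_{a-1}(Y)\chi\,g_a(X)$. We bound it in two ways.

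If $a\le l-k_0$, then $g_a\le2\theta$ by Lemma 1. By (9) and Step 1, condition (7) holds with $M=4\theta$.

For every $a$ we have $g_a\le\tau$. Since $Y$ is independent of $f_{a-1}$, this gives $\|\xi\|_p\le\tau\phi_{a-1}$. It also gives
$$\mathbb E[\xi^2\mid\mathcal F_{a-1}]\le\tau\int f_{a-1}(y')^2\,g_a(x')\,P(dx',dy').$$
The measure $g_a\,dP$ is deterministic and has mass at most 1. By Minkowski's inequality, (7) holds with $M=\phi_{a-1}$.

Using the second bound for the last $k_0$ increments and the first for the others, we get
$$\|f_l(y)-\kappa_{2l+1}(x,y)\|_p\le4k\zeta\theta+k_0\zeta\max_{l-k_0\le a<l}\phi_a. \tag{10}$$

*Step 3: iteration.* Lemma 1 and (10) give
$$\phi_l\le3\theta+\tfrac14\max_{l-k_0\le a<l}\phi_a .$$
Starting from Step 1, induction on $j$ shows that $\phi_l\le4\theta+2\tau4^{-j}$ whenever $jk_0\le l\le k$. Taking $j=\lceil\ln m\rceil$ gives $\phi_l\le6\theta$ for $k-2k_0\le l\le k$.

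For $l\in\{k-1,k\}$, inequality (10) now shows that $\Delta=W_l(x,y)-\kappa_{2l+1}(x,y)$ satisfies
$$\|\Delta\|_p\le10k\zeta\theta\le\eta\theta/e .$$
Consequently $\Pr(|\Delta|>\eta\theta)\le e^{-p}$ and
$$\mathbb E(|\Delta|-\eta\theta)_+\le\frac{\mathbb E|\Delta|^p}{(\eta\theta)^{p-1}}\le\eta\theta e^{-p}.$$
Together with Lemma 1, these bounds prove (5) and (6). $\blacksquare$

### B. Switching and the Posterior

Fix one position in each database, and suppose that the rows there are $x$ and $y$. Let $U$ consist of the other $m-1$ rows of each database. Its conditional law is one of the following two.

- If the two positions match, $U$ consists of $m-1$ independent pairs from $P$. Call this law $\mathbb P_1$.
- Otherwise, $U$ consists of $m-2$ pairs from $P$, the partner $Y^*\sim L(x,\cdot)\,d\nu$ of $x$, and the partner $X^*\sim L(\cdot,y)\,d\mu$ of $y$, all independent. Call this law $\mathbb P_0$.

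In both cases the rows of each database appear in a uniformly random order. An event about $U$ is *symmetric* if it is invariant under reordering either database. Under $\mathbb P_0$, put
$$\chi^*=\mathbf 1\{L(x,Y^*)\le\tau,\ L(X^*,y)\le\tau\},$$
and let $G$ be the event that $\chi^*=1$ and both $X^*$ and $Y^*$ are regular.

**Lemma 3. (Switching)** *Let $x,y$ be in the same class and let $\mathcal E$ be symmetric. Then*
$$\mathbb P_0(\mathcal E\cap G)\le e^{7\eta}\,\mathbb P_1(\mathcal E)+2e^{-p}. \tag{11}$$
*If $x$ and $y$ are regular, then*
$$\mathbb P_1(\mathcal E)\le e^{7\eta}\,\mathbb P_0(\mathcal E)+2e^{-p}. \tag{12}$$

*Proof.* Under each law, form the blocks in (4) from the i.i.d. pairs before reordering. This is possible because $kb\le m-2$. We claim that
$$\mathbb E_1\big[\mathbf 1_{\mathcal E}\,W_k(x,y)\big]=\mathbb E_0\big[\mathbf 1_{\mathcal E}\,\chi^*\,W_{k-1}(X^*,Y^*)\big]. \tag{13}$$
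Since $\mathcal E$ is symmetric, all index tuples in (4) contribute equally. The left side is therefore the integral of $\mathbf 1_{\mathcal E}$ against the measure
$$\bar L(x,y_1)\,\bar L(x_1,y_1)\,\bar L(x_1,y_2)\cdots\bar L(x_k,y_k)\,\bar L(x_k,y)\ d\mu^{k}\,d\nu^{k}\,dP^{m-1-k}. \tag{14}$$
Here the factors $\bar L(x_a,y_a)$ come from the densities of the $k$ selected pairs and their indicators $\chi$.

On the right side, write $X^*=x_k$ and $Y^*=y_1$. Name the pair selected from block $a$ as $(x_{k-a},y_{k-a+1})$, for $a\le k-1$. The densities and indicators of these rows supply $\bar L(x,y_1)$, $\bar L(x_k,y)$ and the factors $\bar L(x_a,y_{a+1})$. The path weight supplies the factors $\bar L(x_a,y_a)$. There remain $m-2-(k-1)=m-1-k$ independent pairs. We obtain (14) again, which proves (13).

Suppose that $x$ and $y$ are regular. By (6), the left side of (13) is at least $(1-4\eta)\theta\,(\mathbb P_1(\mathcal E)-e^{-p})$. The rows $X^*,Y^*$ lie in the class of $x,y$ and are independent of the blocks. By (5), the right side is at most $(1+2\eta)\theta\,\mathbb P_0(\mathcal E)+\eta\theta e^{-p}$. Since $(1+2\eta)/(1-4\eta)\le e^{7\eta}$, this proves (12).

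For (11), apply (6) to the right side on the event $G$, and apply (5) to the left side. $\blacksquare$

*Proof of Theorem 2.* Fix positions $i,j$, with rows $x,y$, and let $H=\{\Theta(i)=j\}$. If $L(x,y)=0$, then $\pi_{ij}=\hat\pi_{ij}=0$. We may thus assume $L=L(x,y)>0$, so that $x$ and $y$ are in one class.

Let $u_1$, $u_0$ and $u_G$ be the densities of $U$, with respect to $\mu^{m-1}\otimes\nu^{m-1}$, under $\mathbb P_1$, $\mathbb P_0$ and $\mathbb P_0(\,\cdot\cap G)$. They are symmetric functions. The event $H$ has prior probability $1/m$. The pair $(x,y)$ has law $P$ given $H$ and law $\mu\otimes\nu$ otherwise. Bayes' rule gives
$$\pi_{ij}=\frac{Lu_1}{Lu_1+(m-1)u_0},\qquad\Pr(H^c\cap G\mid\text{data})=\frac{(m-1)u_G}{Lu_1+(m-1)u_0}. \tag{15}$$

(i) Let $x,y$ be regular and put $\mathcal E=\{u_1>e^{8\eta}u_0\}$. Then $\mathbb P_0(\mathcal E)\le e^{-8\eta}\mathbb P_1(\mathcal E)$, so (12) yields
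$$\mathbb P_0(\mathcal E)\le\mathbb P_1(\mathcal E)\le\frac{2e^{-p}}{1-e^{-\eta}}\le\frac{4e^{-p}}{\eta}\le\frac{m e^{-p}}2 .$$
Outside $\mathcal E$, (15) and $m/(m-1)\le e^\eta$ give $\pi_{ij}\le e^{9\eta}\hat\pi_{ij}$. A union bound over the $m^2$ pairs of positions proves (i), with failure probability at most $m^3e^{-p}/2$.

(ii) By (12) and $e^{-p}\le1/m\le\eta$, the total variation distance between the two laws of $U$ is at most $9\eta$. On the event $\{u_0>e^{\sqrt\eta}u_1\}$ we have $u_0-u_1\ge\sqrt\eta\,u_1$. This event thus has $\mathbb P_1$-probability at most $9\sqrt\eta$. Outside it, (15) gives $\pi_{ij}\ge e^{-\sqrt\eta}\hat\pi_{ij}$.

(iii) Let $\mathcal G$ be the event that all $2m$ rows are regular and every matching pair has likelihood ratio at most $\tau$. By (1),
$$\Pr(\mathcal G^c)\le3k\eta^{-1}mP(L>\tau).$$
By Markov's inequality, outside an event of probability $(1+2/\eta)\Pr(\mathcal G^c)\le7k\eta^{-2}mP(L>\tau)$, the event $\mathcal G$ occurs and
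$$\Pr(\mathcal G\mid\text{data})\ge1-\eta/2\ge e^{-\eta}.$$

Put $\mathcal E'=\{u_G>e^{8\eta}u_1\}$. As in (i), inequality (11) shows that $\mathbb P_0(\mathcal E'\cap G)$ and $\mathbb P_1(\mathcal E')$ are at most $me^{-p}/2$. Since $\mathcal G\cap H^c\subset G$, it follows that $\Pr(\mathcal G\cap\mathcal E')\le me^{-p}/2$. We exclude this event for all pairs of positions, at a cost of $m^3e^{-p}/2$. Then (15) gives
$$e^{-\eta}\le\Pr(\mathcal G\mid\text{data})\le\pi_{ij}+\Pr(H^c\cap G\mid\text{data})\le\pi_{ij}\Big(1+e^{8\eta}\frac mL\Big)\le e^{8\eta}\frac{\pi_{ij}}{\hat\pi_{ij}} .$$
This is the lower bound. The upper bound follows from (i), at a further cost of $m^3e^{-p}/2$. $\blacksquare$

*Proof of Corollary 1.* Take $\eta=1/20$ and $\tau=\tau_0$, so that $p=5\ln m$. Outside an event of probability $m^{-2}$, every user with two regular rows has $r_i\le2L_i/m$. Together with (1), this gives the upper bound.

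For the lower bound, note that $\mathbb P_1(u_1<u_0/2)\le1/2$. By (15), given the rows of user $i$, we therefore have $r_i/(1-r_i)\ge L_i/(2m)$ with probability at least $1/2$. $\blacksquare$

### C. Pairwise Scheme and Achievability

We return to Definition 1. Realize the patterns as prefixes of one i.i.d. sequence, and condition on a realization whose empirical distributions converge to $p_S$. This has probability one, so the conditioning can be removed at the end by bounded convergence. From now on, $P$ is the law of a matching pair given $S^n$. Let
$$J(r)=\sup_{t\ge0}\,[tr-\Lambda(t)],\qquad\bar r=\inf_{t>0}\frac{R+\Lambda(t)}t .$$
Then $E(R)=R-J(R)$, $A(R)=R-\bar r$ and $C\le\bar r\le R_\infty$.

**Lemma 4. (Tail of the Likelihood Ratio)** *For $r<R_\infty$,*
$$P\big(L>2^{n(r+o(1))}\big)=2^{-n(J(r)+o(1))}. \tag{16}$$
*For $r>\bar r$, the quantity $mP(L>2^{nr})$ tends to zero exponentially fast. Moreover, $\frac1n\log\max_iL_i\to\bar r$ in probability.*

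*Proof.* For every real $t$, $\frac1n\log\mathbb E_PL^t\to\Lambda(t)$, and $\Lambda$ is finite and differentiable. The Gärtner–Ellis theorem [19, Theorem 2.3.6] states that $\frac1n\log L$ then satisfies the large deviation principle whose rate function is the Legendre transform of $\Lambda$. The function $J$ is finite and convex on $(-\infty,R_\infty)$, and hence continuous there. This gives (16).

If $r>\bar r$, some $t>0$ has $R+\Lambda(t)-tr<0$, and the Chernoff bound gives the second claim.

If $0<r<\bar r$, then $tr-\Lambda(t)\le\min\{tr,\ R-t(\bar r-r)\}$ for all $t\ge0$, so $J(r)<R$. By (16), $mP(L>2^{nr})\to\infty$. The $L_i$ are i.i.d., so the last claim follows. $\blacksquare$

*Proof of achievability in Theorem 1(a).* We first check that $E(R)>0$, using $\Lambda(t)\ge tC$. For $t\le1$, we have $\Lambda(t)-(t-1)R\ge\min(C,R)$. For $t>1$, (2) gives
$$\Lambda(t)-(t-1)R\ge\Lambda(t)(1-R/R^*)\ge C(1-R/R^*)>0.$$

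Since $R<R^*\le R_\infty$, continuity of $J$ lets us choose $r\in(R,R_\infty)$ with $R-J(r)>\alpha$. The scheme has three steps.

1. Recover $S^n$ from the seeds, column by column as in [8]. A seed column of the first database and one of the second form $B$ i.i.d. pairs. Their law is $p_{X,Y}$ if the second column is a copy of the first, and $p_Xp_Y$ otherwise. These laws differ because $C>0$. By Hoeffding's inequality and a union bound over at most $s_{\max}n^2$ column pairs, the empirical distributions identify all copies with probability tending to 1.
2. Call $(i,j)$ a candidate if $L_{ij}>2^{nr}$.
3. List a uniformly random set of $N_n$ candidates, or arbitrary pairs if there are too few.

Let $\beta=P(L>2^{nr})$. With the true pattern, the number of correct candidates is binomial with mean $m\beta=2^{n(R-J(r)+o(1))}$. It is thus at least $m\beta/2\ge N_n$ with probability tending to 1.

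A non-matching pair is a candidate with probability $\mathbb E_P[L^{-1}\mathbf 1\{L>2^{nr}\}]\le2^{-nr}\beta$. The expected number of false candidates is therefore at most $m^22^{-nr}\beta=o(m\beta)$. Hence the precision tends to 1. $\blacksquare$

### D. Converse

We first verify the gap, using two results of Witsenhausen [20]. A pair of finite random variables whose bipartite support graph is connected has maximal correlation less than 1. The maximal correlation of a product of independent pairs is the largest of their maximal correlations.

For each $s$, partition the support of $(X,Y^s)$ into its connected components. Take products of these components, over the $n$ columns, as the classes of $P$. The columns remain independent given a class, and only finitely many single-column distributions occur. Thus $P$ has a gap $\gamma>0$ that depends on neither $n$ nor $S^n$. In particular, $k=O(n^2)$.

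Next we relate precision to risk. Given $S^n$, the seeds are independent of the databases and the labeling. The expected number of correct listed pairs with $\pi_{ij}\le\lambda$ is therefore at most $\lambda N_n$. Every other correct listed pair belongs to a user with $r_i>\lambda$. Hence every scheme satisfies
$$\text{precision}\le\lambda+\mathbb E\min\Big\{1,\ \frac{|\{i:r_i>\lambda\}|}{N_n}\Big\}. \tag{17}$$

*Proof of the converse in Theorem 1(a).* Fix $\lambda\in(0,1)$. Both thresholds in the upper bound of Corollary 1 equal $2^{n(R+o(1))}$. By (16),
$$\mathbb E|\{i:r_i>\lambda\}|\le2^{n(E(R)+o(1))}.$$
If $\alpha>E(R)$, the right side of (17) tends to $\lambda$, which is arbitrary. $\blacksquare$

*Proof of Theorem 1(c).* Since $R>R^*$, some $t>1$ has $(t-1)R>\Lambda(t)$. Thus $A(R)>0$ and $\bar r<R$. Choose $r\in(\bar r,R)$, and put $\tau=2^{nr}$ and $\eta=2^{-2\varepsilon n}$. For small enough $\varepsilon>0$, the number $p$ grows exponentially in $n$, and $k\eta^{-2}mP(L>\tau)\to0$ by Lemma 4. Theorem 2(iii) gives the claim. $\blacksquare$

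*Proof of Theorem 1(b).* By part (c) and Lemma 4, $-\frac1n\log\max_ir_i\to R-\bar r=A(R)$ in probability. Since $V=\emptyset$ is allowed in (3), it remains to bound $r_i(V)$ from above.

Choose $r\in(\bar r,R-\alpha)$, and put $\tau=2^{nr}$ and $\eta=1/20$. By (1) and Lemma 4, all rows are regular with probability tending to 1.

For a fixed $V$ with $|V|\le2^{n\alpha}$, the remaining users form a database pair with the same row distribution and, for large $n$, at least $m/2$ rows. Its parameter $k$ is no larger than before, so regular rows remain regular. Its parameter $p$ is $2^{n(R-r+o(1))}$, uniformly in $V$. There are at most $(m+1)^{2^{n\alpha}}$ such sets. The probability that the conclusion of Theorem 2(i) fails for any of them is thus at most
$$(m+1)^{2^{n\alpha}}\,m^3\exp\big(-2^{n(R-r+o(1))}\big)\to0,$$
because $R-r>\alpha$. Therefore, with probability tending to 1,
$$r_i(V)\le\frac{4L_i}m\quad\text{for all }|V|\le2^{n\alpha}\text{ and all }i\notin V.$$
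Lemma 4 now gives (3), and (17) shows that every scheme has vanishing precision.

Finally, consider adaptive queries. Given the data and the scheme's own randomness, a possible transcript occurs exactly when $\Theta$ contains the pairs revealed in it. The posterior after the queries is therefore that of the databases with those pairs removed. So (17) holds with $r_i(V)$ in place of $r_i$, where $V$ is the random set of revealed users. By (3), the precision tends to 0. $\blacksquare$

### E. Risk Between the Two Thresholds

Below $R^*$, irregular rows may exist. In a nonsingular model they are exponentially rarer than exposed users, because a large likelihood ratio is usually not predictable from one row alone.

*Proof of Theorem 3.* By (16), the denominator is $m2^{-n(J(R)+o(1))}$. Take $\eta=1/n$ and $\tau=m/n^{11}$, so that $p=\Omega(n^3)$.

Consider first users with two regular rows. By Theorem 2(i), for large $n$ the expected number with $r_i>\hat r_i+\varepsilon$ is at most $m^4e^{-p}$, which is negligible. By Theorem 2(ii), the expected number with $\hat r_i>\lambda$ and $r_i<\hat r_i-\varepsilon$ is at most $9/\sqrt n$ times the denominator.

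It remains to count irregular rows. Since $C<R<R_\infty$, there is $t>0$ with $\Lambda'(t)=R$, and then $J(R)=tR-\Lambda(t)$. For a matching pair $(\mathbf X,\mathbf Y)$, let $h(x)=P(L>\tau\mid\mathbf X=x)$ and $h(y)=P(L>\tau\mid\mathbf Y=y)$. Markov's inequality and the independence of the columns give
$$\mathbb E\,h(\mathbf X)^2\le\tau^{-t}\prod_{j=1}^n\mathbb E\Big[\big(\mathbb E[\ell_{S_j}^{t/2}\mid X]\big)^2\Big].$$
By Jensen's inequality, the factor for a column repeated $s$ times is at most $\mathbb E\,\ell_s^t$. By nonsingularity, the inequality is strict for some $s$ with $p_S(s)>0$. The same argument applies to $h(\mathbf Y)$. Hence, for some $\delta>0$,
$$\max\{\mathbb E\,h(\mathbf X)^2,\ \mathbb E\,h(\mathbf Y)^2\}\le2^{-n(J(R)+\delta+o(1))}.$$

For the alternating chain $Z_0,Z_1,\dots$, we have $q(z)\le\sum_{j=0}^k\mathbb E[h(Z_j)\mid Z_0=z]$. If $Z_0$ has law $\mu$ or $\nu$, then so does each $Z_j$. Conditional expectation contracts $L^2$, so
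$$\Pr(q(Z_0)>\eta)\le\frac{(k+1)^2}{\eta^2}\,2^{-n(J(R)+\delta+o(1))}.$$
The prefactor is polynomial in $n$. The expected number of users with an irregular row is thus exponentially smaller than the denominator. $\blacksquare$

## IV. Conclusion

For i.i.d. databases under noisy column repetitions, we have determined the growth rate $R^*$ above which no user can be re-identified. Between the matching capacity and $R^*$, an attacker with seeds can still name exponentially many users. Above $R^*$, the largest risk is $2^{-n(A(R)+o(1))}$, and this exponent is unchanged by the disclosure of any $2^{n\alpha}$ other identities with $\alpha<A(R)$. More generally, for i.i.d. users with a maximal correlation gap, a publisher can certify protection against all linkage attacks in the model from the tail of a single user's likelihood ratio.

These guarantees concern identity disclosure under the stated distributions. They do not cover dependent users, and Theorem 1 makes no claim at $R=R^*$ itself. The exact number of adaptively chosen identities needed to expose one further user remains open.

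## References

[1] A. Narayanan and V. Shmatikov, "Robust de-anonymization of large sparse datasets," *IEEE Symp. Security and Privacy*, 2008.

[2] L. Sweeney, "$k$-anonymity: A model for protecting privacy," *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems*, 2002.

[3] D. Cullina, P. Mittal and N. Kiyavash, "Fundamental limits of database alignment," *IEEE ISIT*, 2018, arXiv:1805.03829.

[4] F. Shirani, S. Garg and E. Erkip, "A concentration of measure approach to database de-anonymization," *IEEE ISIT*, 2019, arXiv:1901.07655.

[5] O. E. Dai, D. Cullina and N. Kiyavash, "Database alignment with Gaussian features," *AISTATS*, 2019.

[6] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," *ACM-SIAM SODA*, 2022.

[7] S. Bakirtas and E. Erkip, "Seeded database matching under noisy column repetitions," *IEEE ITW*, 2022, arXiv:2202.01724.

[8] S. Bakirtas and E. Erkip, "Database matching under noisy synchronization errors," *IEEE Trans. Inf. Theory*, 2024, arXiv:2301.06796.

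[9] C. J. Carey *et al.*, "Measuring re-identification risk," 2023, arXiv:2304.07210.

[10] I. P. Fellegi and A. B. Sunter, "A theory for record linkage," *J. Amer. Statist. Assoc.*, 1969.

[11] M. Sadinle, "Bayesian estimation of bipartite matchings for record linkage," *J. Amer. Statist. Assoc.*, 2017.

[12] P. McCullagh, "An asymptotic approximation for the permanent of a doubly stochastic matrix," *J. Statist. Comput. Simul.*, 2014.

[13] Z. Harchaoui, L. Liu and S. Pal, "Asymptotics of discrete Schrödinger bridges via chaos decomposition," *Bernoulli*, 2024.

[14] Z. Fan, T. L. H. Wee and K. Y. Yang, "Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit," preprint, 2026.

[15] B. Granet and F. Joos, "Random perfect matchings in regular graphs," *Random Structures & Algorithms*, 2024.

[16] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Comput.*, 1989.

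[17] S. Jiao, Y. Wu and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions," 2025, arXiv:2503.14619.

[18] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[20] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.
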